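# Relative-Error t-Product Based Tensor Approximation and Completion from a Few Rows and Columns per Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tubal rank measures the complexity of videos and other ordered stacks of matrices. Tarzanagh and Michailidis proposed to approximate an $n_1\times n_2\times n_3$ tensor, relative to its best tubal rank-$r$ approximation, from about $r$ rows and columns of each frame, drawn according to leverage scores averaged over the frequencies. If all frames use the same rows and columns, as in the t-CUR decomposition, this is impossible: $\Omega(rn_3)$ of them may be needed. We prove that it becomes possible when they are drawn afresh in each frame. With the same leverage scores, $O(r\epsilon^{-2})$ rows and columns per frame, up to logarithmic factors, give a $(1+\epsilon)$ relative error approximation of every tensor, even if every frame has full rank. Tensors of low tubal rank are recovered exactly, with a sample size independent of their condition number. The reconstruction solves polynomially many semidefinite programs, and the dependence of the sample size on rank and coherence is optimal up to logarithmic factors.

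## 1. Introduction

Three-way arrays are the natural format for video, tomography and spectral imaging, and several notions of rank are used to compress them [15]. When the third mode is ordered, a common choice is the t-product of Kilmer and Martin [14]. It treats a tensor as a matrix whose entries are tubes, multiplied by circular convolution. After a Fourier transform along the tubes, a tensor of tubal rank $r$ becomes a list of $n_3$ matrices of rank at most $r$. The best approximation of this kind is the truncated tensor SVD (t-SVD), whose computation uses every entry.

### 1.1. Sampling a third order tensor frame by frame

A matrix can be approximated to relative error from a few of its rows and columns [7]. Tarzanagh and Michailidis [21] sought the corresponding theory for the t-product. They sample horizontal and lateral slices, that is, the same rows and columns in every frontal slice, or *frame*. Their leverage scores and coherence are averages over the frequencies. This is an attractive feature, since averaged incoherence is much weaker than incoherence at every frequency.

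However, averaged scores do not control slice sampling. Proposition 5.1 gives tensors of tubal rank $r$ with uniform scores for which every algorithm needs $\Omega(rn_3)$ slices. In particular, Corollaries 3.8 and 3.10 of [21] do not hold as stated.

We keep the scores and, up to logarithms, the amount of data, but draw new rows and columns in each frame. We call the result a *moving cross*. The usual arguments do not apply to it. A frame may have full rank, so frames cannot be treated separately. Typically no tube is fully observed, so frequencies cannot be treated separately either. Tensor nuclear norm minimization also fails (Remark 5.3).

### 1.2. Main contributions

Below, $\widetilde O$ hides logarithms of the dimensions and of the failure probability.

- **Relative error for every tensor.** A moving cross with $\widetilde O(r/\epsilon^2)$ rows and columns per frame, drawn with the scores of [21], gives error at most $1+\epsilon$ times that of the truncated t-SVD (Theorem 4.3). With $\widetilde O(r/\epsilon^5)$ per frame, the output has tubal rank at most $r$ (Theorem 4.4).
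- **Completion under averaged incoherence.** A tensor of averaged coherence $\varrho$ is recovered exactly from $\widetilde O(\varrho)$ uniformly drawn rows and columns per frame. Recovery is stable under arbitrary noise, and no condition number enters.
- **Lower bounds.** Order $\varrho$ rows and columns per frame are necessary, even adaptively. Keeping the cross fixed can cost a factor of order $n_3$ (Section 5).

The main new tool is the estimator of Theorem 3.2. It uses the spectra of two sample Gram matrices to decide which part of a tensor to estimate from rows and which from columns.

### 1.3. Related work on sampling low tubal rank tensors

Later guarantees for slice selection control each frequency separately. Su, You, Cai and Huang [20] prove exactness of t-CUR and of cross-concentrated sampling under incoherence at every frequency. Akdodshoev, Leplat and Ahmadi-Asl [1] bound the error of common-index selection under a frequency alignment assumption. Their other method chooses different indices at each frequency, but it reads the Fourier transform rather than the tensor.

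Under averaged incoherence, nuclear norm minimization completes a tensor from independently sampled entries [23, 17]. Those proofs use independence within rows and columns, which a moving cross lacks. Fiber sampling has been analyzed for the CP and Tucker models [12, 19, 2], but both ranks can be of order $rn_3$ at tubal rank $r$. We know of no earlier guarantee for $\widetilde O(r)$ rows and columns per frame under averaged scores.

Two extreme cases of our theorem are classical. For $n_3=1$ it concerns approximation of a matrix from rows and columns [7, 18]. For $n_1=n_2=1$ it concerns recovery of a Fourier-sparse signal from random samples [4].

Section 2 fixes notation and Section 3 develops the estimator. Section 4 gives the algorithm and the main theorems, Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2. Mathematical preliminaries

**Indexing.** Tensors are real, and $N=(n_1+n_2)n_3$. The frames of $Z$ are $Z_t$, $t\in\mathbb Z_{n_3}$. Its row and column fibers are $Z_{i:t}$ and $Z_{:jt}$. Its horizontal and lateral slices are $Z_{i::}$ and $Z_{:j:}$.

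**Norms and constants.** The inner product and $\|\cdot\|_F$ are entrywise. The letter $C$ denotes sufficiently large absolute constants, which may change between occurrences.

### 2.1. Tensor basics

Let $S$ be the $n_3\times n_3$ cyclic shift. We identify $Z$ with
$$\operatorname{circ}(Z)=\sum_t S^t\otimes Z_t .$$
The t-product becomes the matrix product, and we write it by juxtaposition. Transposes, singular values, projections, the order $\preceq$ and the spectral norm $\|Z\|$ refer to $\operatorname{circ}(Z)$. An ordinary matrix acts on every frame.

The nuclear norm is $\|Z\|_\circledast=\|\operatorname{circ}(Z)\|_*/n_3$. Since $\|Z\|_F^2=\|\operatorname{circ}(Z)\|_F^2/n_3$,
$$|\langle Y,Z\rangle|\le\|Y\|\,\|Z\|_\circledast,\qquad \|YZ\|_\circledast\le\|Y\|_F\|Z\|_F,\qquad \|YZ\|_F\le\|Y\|\,\|Z\|_F. \tag{2.1}$$

The tubal rank is the largest rank of a Fourier slice of $Z$. The truncated t-SVD $[Z]_r$ replaces every Fourier slice by a best rank-$r$ approximation.

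### 2.2. Leverage scores and moving crosses

**Definition 2.1 (Leverage scores).** Let $P_L$ and $Q_L$ be the projection tensors onto the column and row spaces of $L$. The scores of $L$ are $(P_L)_{ii0}$ and $(Q_L)_{jj0}$. The set of tensors whose scores are at most $a_i$ and $b_j$, respectively, is $\mathcal L(a,b)$. We write $\mathcal L_\alpha$ when all the bounds equal $\alpha$.

These scores are the averages of the matrix leverage scores of the Fourier slices. If $L=U\Sigma V^\top$ is a skinny t-SVD of tubal rank $r$, valid bounds are
$$a_i=\|U_{i::}\|_F^2,\qquad b_j=\|V_{j::}\|_F^2,\qquad \sum_i a_i=\sum_j b_j=r. \tag{2.2}$$
Following the notation of [21], $L$ has *coherence at most* $\varrho$ if $a_i=\varrho/n_1$ and $b_j=\varrho/n_2$ are valid bounds.

Let $\mathcal P_\alpha$ be the convex set of square tensors, of the appropriate size, with $0\preceq P\preceq I$ and $P_{ii0}\le\alpha$ for all $i$. Since $P^2\preceq P$, every horizontal or lateral slice of such a tensor has squared Frobenius norm at most $\alpha$.

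**Definition 2.2 (Moving cross).** A moving cross with rates $(p_i),(q_j)$ reveals each row fiber $(i,t)$ with probability $p_i$ and each column fiber $(j,t)$ with probability $q_j$, all independently.

When all rates equal $p$, we write $Z^{\rm r}$ for the tensor obtained by dividing the revealed row fibers by $p$ and zeroing the others. We define $Z^{\rm c}$ in the same way from column fibers. A *batch* is a pair of independent moving crosses of rate $p$.

**Definition 2.3 (Spread norm).** Let
$$\nu(Z)=\max\Big\{\max_D\|D^{1/2}Z\|_\circledast,\ \max_D\|ZD^{1/2}\|_\circledast\Big\},$$
where $D$ ranges over nonnegative diagonal matrices of trace one. The dual norm is $\nu_*$.

This is a tensor version of the local max norms of [9]. By (2.1), for every positive diagonal $D$,
$$\nu_*(E)\le(\operatorname{tr}D)^{1/2}\,\|ED^{-1/2}\|, \tag{2.3}$$
and likewise with $D^{-1/2}E$. Zero entries of $D$ are allowed if the corresponding slices of $E$ vanish.

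## 3. Approximate tensor inner products

### 3.1. The cross sketch

The estimate $R^{\rm c}$ is unbiased, but it is very noisy along directions shared by many column fibers. The estimate $R^{\rm r}$ has the transposed defect. Algorithm 1 compares the eigenvalues of the two Gram matrices and uses the better estimate on each pair of eigenspaces. Put
$$\ell=\lceil C\log N\rceil,\qquad \tau=p/(16\ell).$$

**Algorithm 1 (cross sketch).** *Input:* one batch from a tensor $R$.

1. From the first cross, compute $\bar g_i=p\|R^{\rm c}_{i::}\|_F^2$ and $\bar h_j=p\|R^{\rm r}_{:j:}\|_F^2$. Let $\beta_0$ be the mean of these $n_1+n_2$ numbers. If $\beta_0=0$, return $0$.
2. Put $\beta_s=2^s\beta_0$ for integers $s\ge0$. Let $g_i$ be the least $\beta_s\ge2\bar g_i$, and $h_j$ the least $\beta_s\ge2\bar h_j$.
3. Let $R'$ be $R$ with every entry satisfying $R_{ijt}^2>\tau\min(g_i,h_j)$ set to zero.
4. For each level set $\mathcal I$ of $g$ and each level set $\mathcal J$ of $h$, let $B=R'_{\mathcal I\mathcal J:}$. From the second cross, form $G=p^{-1}\sum xx^\top$ over the revealed column fibers $x$ of $B$. Form $H$ in the same way from its revealed row fibers.
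5. Let $\Pi_s$ and $\Theta_s$ be the spectral projections of $G$ and $H$ for $[\beta_s,2\beta_s)$, using $[0,2\beta_0)$ when $s=0$. Return the tensor with blocks
$$\widetilde R_{\mathcal I\mathcal J:}=\sum_{s\le u}\Pi_sB^{\rm c}\Theta_u+\sum_{s>u}\Pi_sB^{\rm r}\Theta_u .$$

The next lemma explains the last step. Its projection $\Pi$ depends on the same sample as $B^{\rm c}$.

**Lemma 3.1.** *Let $B$ have size at most $n_1\times n_2\times n_3$, with $\|B_{:j:}\|_F^2\le h$ for all $j$. Fix $\beta>0$ and a projection matrix $\Theta$ with $\Theta_{jj}\le2h/\beta$ for all $j$. Reveal column fibers at rate $p$, form $G$ as above, and let $\Pi$ be its spectral projection for $[0,2\beta)$. With probability at least $1-3Ne^{-\ell}$,*
$$\|\Pi(B^{\rm c}-B)\Theta\|^2\le Ch\ell/p .$$

**Theorem 3.2.** *For every tensor $R$ and every $p\in(0,1]$, with probability at least $0.97$,*
$$\nu_*(\widetilde R-R)\le Cp^{-1/2}\log^2N\,\|R\|_F .$$

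### 3.2. A norm adapted to a current approximation

For $P,Q\in\mathcal P_\alpha$, define a norm by
$$|Z|^2=\min_{Z=PB_1+B_2Q+K}\ \|B_1\|_F^2+\|B_2\|_F^2+\|K\|_F^2+\nu(K)^2/\alpha , \tag{3.1}$$
and let $|\cdot|_*$ be its dual. Note that $\|Z\|_F^2\le3|Z|^2$.

The components $PB_1$ and $B_2Q$ can be handled by rows and columns, as in CUR. The remaining component of an incoherent tensor is controlled by the spread norm.

**Lemma 3.3.** *If $L\in\mathcal L_\alpha$, then*
$$|(I-P)L(I-Q)|\le\sqrt5\,\max\{\|(I-P)L\|_F,\ \|L(I-Q)\|_F\}.$$

**Corollary 3.4.** *Fix $R$, $P,Q\in\mathcal P_\alpha$ and $\gamma>0$. From $k$ batches of rate $p\ge C\alpha\gamma^{-2}\log^4N$, one can compute $\bar R$ such that $|\bar R-R|_*\le\gamma\|R\|_F$ with probability at least $1-e^{-k/4}$.*

## 4. Tensor approximation and completion

### 4.1. Related work on matrix problems

For entrywise matrix completion under arbitrary noise, the bound of Candès and Plan [3] loses a dimensional factor, and that of Kelner et al. [13] loses about $r^{3/2}$. Like [13], we repeatedly estimate a residual. Using a fresh batch in each round is familiar from Gross [10], and penalized fitting to a sample-based surrogate appears in [16].

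Lemma 3.1 uses a ridge version of the reweighting of Cohen et al. [6]. Adding noise in order to reuse a sample is an idea from adaptive data analysis [8]. We combine it with a cap on singular values, so that one sample serves for infinitely many iterations.

### 4.2. Proposed algorithm

We describe the case of equal bounds $\alpha\in[1/N,1]$. General bounds reduce to it by splitting slices (Appendix A.7). Let $0<\epsilon\le1$ and $\lambda=\epsilon/500$.

**Algorithm 2 ($\operatorname{Refine}(A,X)$).** Repeat the following $T$ times, with $k$ new batches each time, and return $X$.

1. Choose $P,Q\in\mathcal P_\alpha$ minimizing $\|(I-P)X\|_F$ and $\|X(I-Q)\|_F$.
2. Put $X^\circ=X-(I-P)X(I-Q)$.
3. Apply Corollary 3.4 to $R=A-X^\circ$, with $\gamma=\lambda$, to obtain $\bar R$.
4. Set $X\leftarrow X^\circ+\arg\min_Z\{\|Z-\bar R\|_F^2+\lambda|Z|^2\}$.

Algorithm 2 needs more data as the target accuracy increases. Algorithm 3 removes this dependence. Let $\operatorname{cap}_\sigma(Y)$ replace each singular value $s$ of $Y$ by $\min(s,\sigma)$. Set
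$$M=100N,\qquad \sigma=M^6,\qquad T=1+\lceil8\log_2M\rceil,\qquad k=\lceil C\log(N/\delta)\rceil .$$
The *median* of a finite list in a normed space is the member of the list around which the smallest ball contains more than half of the list.

**Algorithm 3 (moving cross reconstruction).** *Input:* a bound $\Lambda\ge\|A\|_F$, an integer $m$, and two independent collections $\Omega,\Omega'$ of $kT$ batches. All calls to Refine use $4\alpha$ in place of $\alpha$.

1. Set $X^{(0)}=0$.
2. For $j=0,\dots,m-1$, put $\eta_j=2^{-j}\Lambda$ and do the following.
   - Run $k+4j$ trials. In each, draw new standard Gaussian tensors $\Gamma_1,\Gamma_2$ and set
   $$Y=X^{(j)}/\eta_j+M\Gamma_1,\qquad H=Y-\operatorname{cap}_\sigma(Y),\qquad B=A/\eta_j-H+M^{-2}\Gamma_2 .$$
   The trial returns $\eta_j(H+\operatorname{Refine}(B,0))$, always computed on $\Omega$.
   - Let $X^{(j+1)}$ be the Frobenius median of the trials if it is within $2\eta_j$ of $X^{(j)}$. Otherwise let $X^{(j+1)}=X^{(j)}$.
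3. Return $\operatorname{Refine}(A,X^{(m)})$, computed on $\Omega'$.

Every tensor that is sampled differs from a multiple of $A$ by a known tensor. Hence only the fibers of $A$ in $\Omega\cup\Omega'$ are read.

### 4.3. Running time

The semidefinite formula for the nuclear norm and the minimax theorem give
$$\max_D\|D^{1/2}Z\|_\circledast=\min\Big\{\tfrac12\big(\max_iW_{ii0}+\operatorname{tr}W'_0\big):\begin{pmatrix}W&Z\\Z^\top&W'\end{pmatrix}\succeq0\Big\}.$$
Thus all the optimization problems used here are semidefinite programs of size polynomial in $N$. Their number, and the number of SVDs and other operations, is polynomial in $N$, $m$, $1/\epsilon$ and $\log(1/\delta)$.

We treat SVDs and semidefinite programs as solved exactly, with fixed measurable tie-breaking. The saving is in the data read: the reconstruction is not faster than a full t-SVD.

### 4.4. Theoretical guarantees

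Write $\Phi_L(X)=\|A-X\|_F^2+\|X-L\|_F^2$.

**Proposition 4.1.** *Fix $A$ and a starting point $X'$. Let $T\ge2$ and $p\ge C\alpha\epsilon^{-2}\log^4N$. With probability at least $1-Te^{-k/4}$, the output $X=\operatorname{Refine}(A,X')$ satisfies, for all $L\in\mathcal L_\alpha$,*
$$\Phi_L(X)\le(1+\epsilon/2)\|A-L\|_F^2+\epsilon\,4^{1-T}\|A-X'\|_F^2 .$$

The next lemma shows that capping nearly preserves incoherence, and that its result barely depends on the size of very large singular values.

**Lemma 4.2.** *Let $\sigma>0$ and $0<\alpha\le1$.*

*(i) If $L\in\mathcal L_\alpha$ and $\|Z\|\le\sigma\sqrt\alpha/2$, then $\operatorname{cap}_\sigma(L+Z)-Z$ is within Frobenius distance $4\|Z\|\|Z\|_F/\sigma$ of $\mathcal L_{4\alpha}$.*

*(ii) Suppose all nonzero singular values of $L$ are at least $s>\sigma$, and $\|Z\|\le\sigma$. Let $W$ be obtained from $L$ by replacing them by $1$. Then*
$$\|\operatorname{cap}_\sigma(L+Z)-\sigma W-(I-P_L)Z(I-Q_L)\|_F^2\le\frac{\sigma}{s-\sigma}\|Z\|_F^2 .$$

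**Theorem 4.3 (Main theorem).** *Let $A$ be any tensor, and let $a_i,b_j\ge0$ and $\Lambda\ge\|A\|_F$ be given. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\kappa\ge C\epsilon^{-2}\log^6(N/\delta)$. Observe $A$ on a moving cross with rates*
$$p_i=\min\{1,\kappa(a_i+1/N)\},\qquad q_j=\min\{1,\kappa(b_j+1/N)\}.$$
*For any $m\ge1$, one can compute $X$ such that, with probability at least $1-\delta$, for all $L\in\mathcal L(a,b)$,*
$$\|A-X\|_F^2+\|X-L\|_F^2\le(1+\epsilon)\|A-L\|_F^2+4^{-m}\Lambda^2. \tag{4.1}$$
*If $A\in\mathcal L(a,b)$, then with probability at least $1-\delta$ the iterates satisfy $\|X^{(j)}-A\|_F\le2^{-j}\Lambda$ for all $j\ge0$.*

The sample depends on neither $m$ nor $\Lambda$. The last term of (4.1) is therefore a stopping tolerance, which can be reduced by computation alone.

**Theorem 4.4.** *Suppose in addition that $r$ is given and $\kappa\ge C\epsilon^{-5}\log^6(N/\delta)$. One can compute $X$ of tubal rank at most $r$ such that, with probability at least $1-\delta$,*
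$$\|A-X\|_F^2\le(1+\epsilon)\|A-L\|_F^2+4^{-m}\Lambda^2$$
*for all $L\in\mathcal L(a,b)$ of tubal rank at most $r$.*

**Remark 4.5.** Given the scores (2.2) of $L=[A]_r$, the expected number of fibers per frame is at most $(2r+1)\kappa$, and both theorems compete with the truncated t-SVD.

If instead $A=L+E$, where $L$ has coherence at most $\varrho$, uniform rates suffice and the expected number is at most $(2\varrho+1)\kappa$. Then (4.1) gives $\|X-L\|_F^2\le(1+\epsilon)\|E\|_F^2$, up to the tolerance, for any noise $E$ fixed before sampling.

**Remark 4.6.** The proof of Theorem 4.3 does not use commutativity. It holds verbatim when $t\mapsto S^t$ is replaced by the regular representation of any finite group, which is the group ring setting mentioned in [21].

## 5. Examples and lower bounds

**Proposition 5.1 (Fixed crosses).** *Let $n_3=2q+1$ and $n_1=n_2=n=rq$. There is a random tensor $L$ of tubal rank $r$, with all scores (2.2) equal to $r/n$, that has the following property. Every algorithm, even an adaptive one, whose observations lie in at most $c$ horizontal and $c$ lateral slices satisfies*
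$$\mathbb E\|X-L\|_F^2\ge(1-2c/n)\|L\|_F^2 .$$

Thus a design that shares one cross among each group of $w\le n_3$ frames can require $\Omega(rw)$ fibers per frame. Taking the union of a moving cross over each group shows that $\widetilde O(rw)$ suffice for fixed $\epsilon$.

**Proposition 5.2 (Number of fibers).** *Let $n_1=n_2=n$ and let $\varrho$ divide $n$. There is a random tensor $L$ of tubal rank one and coherence at most $\varrho$ such that every adaptive algorithm reading at most $\varrho n_3/2$ row and column fibers satisfies $\mathbb E\|X-L\|_F^2\ge\|L\|_F^2/2$.*

**Remark 5.3.** Let $L$ have one all-ones $n\times n$ frame and be zero elsewhere. Its coherence is $1$ and $\|L\|_\circledast=n$. If at most $c<n/4$ rows and $c$ columns of that frame are revealed, filling in zeros gives a frame of rank at most two and nuclear norm at most $2\sqrt{cn}<n$. Hence nuclear norm minimization does not return $L$.

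## 6. Conclusion

Averaged leverage scores support a relative error theory for the t-product, provided that the sampled rows and columns change from frame to frame. For fixed accuracy, the number needed per frame is the tubal rank, or the coherence under uniform sampling, up to logarithms. We have not determined the best powers of $\epsilon$ and $\log N$. A fast implementation and a version that tolerates gross outliers also remain open.

## Appendix

We use three tools.

**Bernstein's inequality** [22, Theorem 1.6]. Let $X_e$ be independent centered $d_1\times d_2$ matrices with $\|X_e\|\le b$. Suppose that $\sum\mathbb EX_eX_e^\top$ and $\sum\mathbb EX_e^\top X_e$ have norm at most $v$. Then $\|\sum X_e\|\le\sqrt{2v\ell}+2b\ell/3$, except with probability $(d_1+d_2)e^{-\ell}$.

**Cauchy–Schwarz for fibers.** For vectors $x_e,y_e$ and frame indices $t_e$,
$$\Big\|\sum_eS^{t_e}\otimes x_ey_e^\top\Big\|^2\le\Big\|\sum_ex_ex_e^\top\Big\|\,\Big\|\sum_ey_ey_e^\top\Big\|. \tag{A.1}$$
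Indeed, the sum is the block row $(S^{t_e}\otimes x_e)_e$ times the block column $(I\otimes y_e^\top)_e$.

**Medians** (see [11]). Suppose each of $k$ independent points is within $d$ of a target with probability at least $0.9$. By Hoeffding's inequality, more than half are within $d$, except with probability $e^{-k/4}$. In that case the median is within $3d$, by the triangle inequality.

### A.1. Proof of Lemma 3.1

Index the column fibers $x_e$ by $e=(j,t)$, and let $\xi_e$ be their sampling indicators. Put $\theta_j=\Theta e_j$, so that $\|\theta_j\|^2\le2h/\beta$ and $\sum_j\theta_j\theta_j^\top\preceq I$.

Choose deterministic weights $w_e\in(0,1]$ minimizing
$$\log\det W-\tau\sum_e\log w_e,\qquad W=\beta I+\sum_ew_ex_ex_e^\top .$$
A minimizer exists because the objective tends to infinity when a weight tends to zero. Put $y_e=W^{-1/2}x_e$. The optimality conditions give $w_e\|y_e\|^2\le\tau$, with equality if $w_e<1$. Call $e$ *heavy* if $w_e<1$, and *light* otherwise. For every $j$,
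$$\sum_ew_ey_ey_e^\top\preceq I,\qquad \sum_t\|y_{jt}\|^2\le\frac h\beta,\qquad \sum_{t:\,(j,t)\text{ heavy}}\frac1{w_{jt}}\le\frac{h}{\tau\beta}. \tag{A.2}$$

Apply Bernstein's inequality to $\sum(\xi_e/p-1)w_ey_ey_e^\top$, with $b=v=1/(16\ell)$. The sum has norm at most $1/2$. Therefore $W\preceq2(\beta I+G)$, and $\|\Pi W^{1/2}\|^2\le6\beta$.

Now write $\Pi(B^{\rm c}-B)\Theta=\Pi W^{1/2}(E_1-E_2)+E_3$, where
$$E_1=\sum_{\rm light}\Big(\frac{\xi_e}p-1\Big)S^t\otimes y_e\theta_j^\top,\qquad E_2=\sum_{\rm heavy}S^t\otimes y_e\theta_j^\top,\qquad E_3=\sum_{\rm heavy}\frac{\xi_e}pS^t\otimes\Pi x_e\theta_j^\top .$$

For $E_1$, (A.2) permits $v=2h/(p\beta)$ and $b^2=2\tau h/(p^2\beta)$. Hence $\|E_1\|^2\le Ch\ell/(p\beta)$.

For $E_2$, apply (A.1) to the vectors $\sqrt{w_e}\,y_e$ and $\theta_j/\sqrt{w_e}$. By (A.2), $\|E_2\|^2\le h/(\tau\beta)=16h\ell/(p\beta)$.

For $E_3$, (A.1) and $\|\Pi G\Pi\|\le2\beta$ give
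$$\|E_3\|^2\le\frac{2\beta}p\Big\|\sum_{\rm heavy}\xi_e\theta_j\theta_j^\top\Big\| .$$
By (A.2), each $j$ has at most $h/(\tau\beta)$ heavy fibers. The last sum therefore has mean of norm at most $16h\ell/\beta$. Bernstein's inequality, with $b=2h/\beta$ and $v=32h^2\ell/\beta^2$, bounds its norm by $Ch\ell/\beta$.

Combining these bounds proves the claim. The three failure probabilities sum to at most $3Ne^{-\ell}$. ∎

### A.2. Proof of Theorem 3.2

If $\beta_0=0$, set $g_i=h_j=0$, so that $R'=\widetilde R=0$.

*The first cross.* We have $g_i\le4\bar g_i+\beta_0$, and similarly for $h_j$. Since $\mathbb E(n_1+n_2)\beta_0=2\|R\|_F^2$, with probability at least $0.99$,
$$\sum_ig_i+\sum_jh_j\le5(n_1+n_2)\beta_0\le1000\|R\|_F^2. \tag{A.3}$$

Fix $i$ and let $\psi(z)=\sum_{j,t}\min(R_{ijt}^2,z)$. Let $z_*$ be the largest $z\ge0$ with $\psi(z)\ge z/\tau$. If $z_*>0$, equality holds at $z_*$. The sum of $\min(R_{ijt}^2/z_*,1)$ over the revealed column fibers then has mean $p/\tau=16\ell$. By Chernoff's bound, it is at least $8\ell$, except with probability $e^{-2\ell}$. This gives $\tau g_i\ge z_*$, which also holds trivially if $z_*=0$.

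It follows that $\psi(z)<z/\tau$ for all $z>\tau g_i$. Let $z$ decrease to $\tau g_i$. Then at most $1/\tau$ entries of $R_{i::}$ have square exceeding $\tau g_i$, and the squares of the others sum to at most $g_i$. Condition on this conclusion for all $i$, on its analogue for all $j$, and on (A.3).

*The deleted entries.* Split them as $R-R'=F_1+F_2$, where $F_1$ has at most $1/\tau$ entries in each horizontal slice and $F_2$ has at most $1/\tau$ in each lateral slice. Let $D_{jj}=\|R_{:j:}\|_F^2$. Applying (A.1) to the vectors $e_i$ and $R_{ijt}D_{jj}^{-1/2}e_j$ gives $\|F_1D^{-1/2}\|^2\le1/\tau$. By (2.3) and symmetry,
$$\nu_*(R-R')\le2\tau^{-1/2}\|R\|_F. \tag{A.4}$$

*The second cross.* Consider a block $B$ with levels $g$ and $h$. Its horizontal and lateral slices have squared norms at most $g$ and $h$, and its squared entries are at most $\tau\min(g,h)$. The scalar Bernstein inequality gives $G_{ii}\le2g$ and $H_{jj}\le2h$ for all $i,j$, except with probability $2Ne^{-\ell}$.

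Both traces are then at most $10(n_1+n_2)\beta_0$, so at most $\ell$ spectral levels occur. Moreover, $(\Theta_u)_{jj}\le2h/\beta_u$. For $u\ge1$ this follows from $\beta_u\Theta_u\preceq H$, and for $u=0$ from $h\ge\beta_0$.

Write $\widetilde R-R'=E+E'$, where on this block
$$E=\sum_u\Big(\sum_{s\le u}\Pi_s\Big)(B^{\rm c}-B)\Theta_u,\qquad E'=\sum_s\Pi_s(B^{\rm r}-B)\Big(\sum_{u<s}\Theta_u\Big).$$
The $\Theta_u$ depend only on the row sample. Conditionally on that sample, Lemma 3.1 applies to each term of $E$. The $\Theta_u$ are mutually orthogonal, so this block of $E$ has squared spectral norm at most $Ch\ell^2/p$.

There are at most $\ell^2$ blocks, by (A.3). With $D=\operatorname{diag}(h_j)$, we obtain $\|ED^{-1/2}\|^2\le C\ell^4/p$. Then (2.3) and (A.3) give $\nu_*(E)\le C\ell^2p^{-1/2}\|R\|_F$. The transposed argument bounds $E'$, since $\sum_{u<s}\Theta_u\preceq\sum_{u\le s}\Theta_u$.

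Adding (A.4) proves the bound. The total failure probability is at most $0.01+C\ell^3Ne^{-\ell}\le0.03$. ∎

### A.3. Proof of Lemma 3.3

Let $d$ be the maximum in the statement. Put $B=L(I-Q)$ and $K=(I-P)B$. Since $P_LB=B$, we have $K=P_LB-PB$. For $D$ of trace one, (2.1) gives
$$\|D^{1/2}K\|_\circledast\le\big(\|D^{1/2}P_L\|_F+\|D^{1/2}P\|_F\big)\|B\|_F\le2\sqrt\alpha\,d .$$
The same argument applies on the right, so $\nu(K)\le2\sqrt\alpha\,d$. Also $\|K\|_F\le d$. Hence $|K|^2\le5d^2$. ∎

### A.4. Proof of Corollary 3.4

From one batch, compute $\widetilde R$, and take $R^{\rm r},R^{\rm c}$ from its second cross. Choose $Y$ minimizing
$$\zeta(Y)^2=\|P(Y-R^{\rm r})\|_F^2+\|(Y-R^{\rm c})Q\|_F^2+\alpha\,\nu_*(Y-\widetilde R)^2 .$$
By independence of the fibers,
$$\mathbb E\|P(R-R^{\rm r})\|_F^2\le p^{-1}\sum_{i,t}\|P_{:i:}\|_F^2\|R_{i:t}\|^2\le\frac\alpha p\|R\|_F^2 ,$$
and likewise for $Q$. Markov's inequality and Theorem 3.2 give $\zeta(R)\le\gamma\|R\|_F/6$ with probability at least $0.9$.

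By (3.1) and Cauchy–Schwarz, every tensor $E$ satisfies
$$|E|_*^2\le\|PE\|_F^2+\|EQ\|_F^2+\alpha\nu_*(E)^2 .$$
Therefore $|Y-R|_*\le\zeta(Y)+\zeta(R)\le2\zeta(R)$. Let $\bar R$ be the median, in $|\cdot|_*$, of the $k$ tensors $Y$. ∎

### A.5. Proof of Proposition 4.1

Conditionally on the earlier rounds, $R$, $P$ and $Q$ are fixed. Hence Corollary 3.4 succeeds in all rounds with probability at least $1-Te^{-k/4}$. This event does not involve $L$.

Fix $L\in\mathcal L_\alpha$ and a round starting at $X$. Put $d=\|L-X\|_F$. Since $P_L$ is feasible in step 1, $\|(I-P)X\|_F\le d$, and so $\|(I-P)L\|_F\le2d$. The same bounds hold on the right. The tensor $Z_*=L-X^\circ$ equals
$$P(L-X)+(I-P)(L-X)Q+(I-P)L(I-Q).$$
By Lemma 3.3, $|Z_*|\le(2+2\sqrt5)d\le7d$. Also $\|R\|_F\le\|A-X\|_F+d$, so $\|R\|_F^2\le2\Phi_L(X)$.

Let $Z$ be the minimizer in step 4, and put $X^+=X^\circ+Z$. By strong convexity, the objective at $Z_*$ exceeds its minimum by at least $\|Z-Z_*\|_F^2$. Using $|\bar R-R|_*\le\lambda\|R\|_F$ and $R-Z_*=A-L$, we obtain
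$$\begin{aligned}
\Phi_L(X^+)&=\|R-Z\|_F^2+\|Z-Z_*\|_F^2\\
&\le\|A-L\|_F^2+\lambda|Z_*|^2-\lambda|Z|^2+2\lambda\|R\|_F(|Z_*|+|Z|)\\
&\le\|A-L\|_F^2+2\lambda|Z_*|^2+2\lambda\|R\|_F^2\\
&\le\|A-L\|_F^2+\tfrac\epsilon4\,\Phi_L(X).
\end{aligned}$$
Iterate this, starting from $\Phi_L(X')\le3\|A-X'\|_F^2+2\|A-L\|_F^2$. The claim follows because $(1-\epsilon/4)^{-1}+2(\epsilon/4)^T\le1+\epsilon/2$ and $3(\epsilon/4)^T\le\epsilon4^{1-T}$. ∎

### A.6. Proof of Lemma 4.2

(i) Put $Y=L+Z$, $F=\operatorname{cap}_\sigma(Y)$ and $B=F-Z$. If $Y=U\operatorname{diag}(s_l)V^\top$ is a compact SVD, let
$$J=V\operatorname{diag}\Big(\frac{(s_l-\sigma)_+}{s_l\sigma}\Big)U^\top .$$
Then $J$ is block circulant, $\|J\|\le1/\sigma$, and $Y-F=YJF$. Since $B=L-YJF$,
$$(I-P_L)B=\Delta(B+Z),\qquad \Delta=-(I-P_L)ZJ,\qquad \|\Delta\|\le\|Z\|/\sigma\le\sqrt\alpha/2 .$$
Equivalently, $B=(I-\Delta)^{-1}P_LB+(I-\Delta)^{-1}\Delta Z$. Let $P'$ project onto the range of $(I-\Delta)^{-1}P_L$. Then $\|(I-P')B\|_F\le2\|Z\|\|Z\|_F/\sigma$.

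A unit vector $x$ in that range satisfies $x=u+\Delta x$, with $u$ in the range of $P_L$ and $\|u\|\le3/2$. Each coordinate of $x$ is therefore at most $2\sqrt\alpha$ in absolute value, so $P'\in\mathcal P_{4\alpha}$. Construct $Q'$ by transposition. The tensor $P'BQ'$ lies in $\mathcal L_{4\alpha}$ and is within the stated distance of $B$.

(ii) Let $F=\operatorname{cap}_\sigma(L+Z)$, $F_0=\sigma W+(I-P_L)Z(I-Q_L)$ and $D=F_0-F$. The map $\operatorname{cap}_\sigma$ is the Euclidean projection onto the spectral ball of radius $\sigma$, and this ball contains $F_0$. Hence $\langle L+Z-F,D\rangle\le0$. With $Z'=Z-(I-P_L)Z(I-Q_L)$, this reads
$$\|D\|_F^2+\langle L-\sigma W,D\rangle\le-\langle Z',D\rangle .$$

Let $u_l,v_l$ be the singular vectors of $\operatorname{circ}(L)$ for its nonzero singular values. Put $z_l=\sigma-u_l^\top Fv_l\ge0$ and $z=\sum_lz_l/n_3$. Then $\langle L-\sigma W,D\rangle\ge(s-\sigma)z$.

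Also $\|Dv_l\|^2=\|\sigma u_l-Fv_l\|^2\le2\sigma z_l$, and likewise for $D^\top u_l$. Therefore
$$|\langle Z',D\rangle|\le\|Z\|_F\big(\|P_LD\|_F^2+\|DQ_L\|_F^2\big)^{1/2}\le2\|Z\|_F\sqrt{\sigma z}.$$
Thus $\|D\|_F^2\le2\|Z\|_F\sqrt{\sigma z}-(s-\sigma)z$. Maximizing over $z\ge0$ gives the claim. ∎

### A.7. Proof of Theorem 4.3

First let all bounds equal $\alpha\in[1/N,1]$, and run Algorithm 3 with batches of rate $p=C\alpha\epsilon^{-2}\log^4N\le1$.

The set $\mathcal L_\alpha$ is a closed cone, since it is the union of the subspaces $\{PZQ\}$ over a compact family of pairs of projections. Let $L$ be a point of it nearest to $A$, and put $E=A-L$. Then $\|L\|_F\le\|A\|_F\le\eta_0$. Call a stage $j\ge0$ *active* if $\|E\|_F\le\eta_j/M$. The active stages form an initial segment, possibly infinite.

For a standard Gaussian tensor $\Gamma$, the laws of $Y+s\Gamma$ and $Y'+s\Gamma$ have total variation distance at most $\|Y-Y'\|_F/s$. Also, by Markov's inequality and $\|\Gamma\|\le\sqrt{n_3}\|\Gamma\|_F$, except with probability $10^{-4}$,
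$$\|\Gamma_i\|\le M\quad\text{and}\quad\|\Gamma_i\|_F\le M\qquad(i=1,2). \tag{A.5}$$

*Step 1: ideal trials.* Let $\mu_j$ be the law of $B$ when $X^{(j)}$ is replaced by $L$. With $Z=M\Gamma_1$, this is the law of
$$\operatorname{cap}_\sigma(L/\eta_j+Z)-Z+E/\eta_j+M^{-2}\Gamma_2. \tag{A.6}$$
It does not depend on $\Omega$.

Let $\mathcal G$ be the set of tensors of Frobenius norm at most $M^7$ that lie within $3/M$ of $\mathcal L_{4\alpha}$. For active $j$, Lemma 4.2(i) shows that (A.6) belongs to $\mathcal G$ whenever (A.5) holds. Define
$$\mathcal F_\Omega=\{B:\ \|\operatorname{Refine}(B,0)-B\|_F>4/M\text{ when Refine uses }\Omega\}.$$
Since $4^{1-T}\le M^{-16}$, Proposition 4.1 gives $\Pr_\Omega(B\in\mathcal F_\Omega)\le Te^{-k/4}$ for each fixed $B\in\mathcal G$. By Fubini's theorem and Markov's inequality, for each active $j$,
$$\Pr_\Omega\big(\mu_j(\mathcal F_\Omega)>0.011\big)\le100\,Te^{-k/4}. \tag{A.7}$$

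*Step 2: finitely many laws suffice.* Call $j$ *regular* if $\|E\|_F\le M^{-4}\eta_j$ and $L/\eta_j$ has no singular value in $[M^{-5},M^{20}]$. There are at most $N$ nonzero singular values, so only $O(N\log N)$ active stages are not regular.

For regular $j$, let $L'$ be the part of $L/\eta_j$ with singular values above $M^{20}$, and let $W$ be obtained by replacing these by $1$. The remaining part has Frobenius norm at most $M^{-4}$, and $\operatorname{cap}_\sigma$ is $1$-Lipschitz. By Lemma 4.2(ii), if $\Gamma_1$ satisfies (A.5), then (A.6) differs from
$$\sigma W+(I-P_{L'})Z(I-Q_{L'})-Z+M^{-2}\Gamma_2 \tag{A.8}$$
by a function of $\Gamma_1$ of Frobenius norm at most $3M^{-4}$. Conditioning on $\Gamma_1$ shows that the two laws are within $3M^{-2}+10^{-4}<0.001$ in total variation.

The law of (A.8) depends on $j$ only through the rank of $\operatorname{circ}(L')$. Apply (A.7) to one regular stage for each rank that occurs, and to all irregular active stages. By the choice of $k$, with probability at least $1-\delta/4$,
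$$\mu_j(\mathcal F_\Omega)\le0.02\quad\text{for every active }j. \tag{A.9}$$

*Step 3: actual trials.* Fix $\Omega$ satisfying (A.9). Suppose that $j$ is active and $\|X^{(j)}-L\|_F\le\eta_j$, and condition on $X^{(j)}$. The law of $B$ in each trial is within $1/M$ of $\mu_j$. So, with probability at least $0.9$, both $B\notin\mathcal F_\Omega$ and (A.5) hold. The error of the trial is then
$$\big\|\eta_j(\operatorname{Refine}(B,0)-B)+E+\eta_jM^{-2}\Gamma_2\big\|_F\le6\eta_j/M .$$
Except with probability $e^{-k/4-j}$, the median is within $18\eta_j/M\le\eta_{j+1}$ of $L$, and it is accepted. These failure probabilities sum to at most $\delta/4$.

By induction, $\|X^{(j)}-L\|_F\le\eta_j$ up to and including the first inactive stage $j_*$. If $E=0$, every stage is active, which proves exact recovery. Otherwise $\eta_{j_*}<M\|E\|_F$, and all later moves have total length at most $4\eta_{j_*}$. In either case,
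$$\|A-X^{(m)}\|_F\le\eta_m+6M\|E\|_F .$$

Now apply Proposition 4.1 on $\Omega'$, which is independent of $X^{(m)}$. It fails with probability at most $\delta/4$, and its last term is at most $\eta_m^2+(\epsilon/2)\|E\|_F^2$. Since $L$ is a nearest point, (4.1) follows for every member of $\mathcal L_\alpha$.

*Step 4: general bounds.* We may assume $a_i,b_j\le1$. Let $W_1$ be the isometry that replaces coordinate $i$ by $c_i=\lfloor Na_i\rfloor+1$ copies, each scaled by $c_i^{-1/2}$. Define $W_2$ from $b$ in the same way. The isometry $Z\mapsto W_1ZW_2^\top$ maps $\mathcal L(a,b)$ into $\mathcal L_{1/N}$. The new size parameter lies between $N$ and $N(N+1)$.

Apply the above to $W_1AW_2^\top$ with $\alpha=1/N$, and map the results back by $X\mapsto W_1^\top XW_2$. This map increases neither distances nor tubal rank.

The algorithm uses $4kT=O(\log^2(N/\delta))$ crosses of rate $p=O(\epsilon^{-2}N^{-1}\log^4N)$. If this rate exceeds $1$, then $\kappa\ge N$, all of $A$ is revealed, and we return $A$. Otherwise, the row fiber $(i,t)$ of $A$ is needed with probability at most $\min\{1,4kTpc_i\}\le p_i$. The same holds for columns, and different fibers are needed independently.

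We can therefore thin the observed cross to these probabilities. For each retained fiber, we then draw the set of its copies in the various crosses, conditioned on that set being nonempty. This produces batches with exactly the required joint law. ∎

### A.8. Proof of Theorem 4.4

By Step 4 above, it suffices to treat equal bounds $\alpha$. If all of $A$ is revealed, return $[A]_r$. In particular, we may assume $\epsilon\ge1/N$.

Put $\gamma=\epsilon/C$ and $T'=\lceil\gamma^{-2}\rceil$. Let $L\in\mathcal L_\alpha$ have tubal rank at most $r$, and put $d^2=2\|A-L\|_F^2+4^{-m}\Lambda^2$. Theorem 4.3, with accuracy $1$ and failure probability $\delta/2$, gives a starting point $X$ with $\|A-X\|_F\le d$. Perform $T'$ steps as follows.

*Rounding.* Choose $Y\in\mathcal P_\alpha$ minimizing $\langle X,X(I-Y)\rangle$, subject to every Fourier slice of $Y$ having trace at most $r$. This is the usual semidefinite relaxation of a rank-$r$ projection [5], with diagonal constraints added. Let $Q$ be the spectral projection of $Y$ for $[\gamma,1]$, and put $L'=[XQ]_r$. Then
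$$Q\in\mathcal P_{\alpha/\gamma},\qquad I-QY\preceq\frac{I-Y}{1-\gamma}.$$
Ky Fan's maximum principle, applied to each Fourier slice, gives $\|L'\|_F^2\ge\langle X,XQY\rangle$. Since $Q_L$ is feasible,
$$\|X-L'\|_F^2=\|X\|_F^2-\|L'\|_F^2\le\frac{\langle X,X(I-Y)\rangle}{1-\gamma}\le\frac{\|X-L\|_F^2}{1-\gamma}. \tag{A.10}$$

*Descent.* Choose $P\in\mathcal P_\alpha$ as in Algorithm 2. Define $|\cdot|$ from $P$ and $Q$, with $\alpha/\gamma$ in place of $\alpha$. Using new batches, apply Corollary 3.4 to $R=A-X$. Put $c=|\bar R|_*$, and choose $Z$ with $|Z|=1$ and $\langle\bar R,Z\rangle=c$. Record $(c,L')$ and replace $X$ by $X+cZ/3$.

After the last step, return the recorded $L'$ with the smallest $c$.

*Analysis.* Suppose all the estimates succeed. Since $\|Z\|_F^2\le3$, the next residual satisfies
$$\|R^+\|_F^2\le\|R\|_F^2-\tfrac23c(c-\gamma\|R\|_F)+\tfrac13c^2\le(1+\gamma^2)\|R\|_F^2-\tfrac16c^2 .$$
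Hence all residuals have norm $O(d)$, and the values $c^2$ sum to $O(d^2)$. At the selected step, $c=O(\gamma d)$, so $|R|_*=O(\gamma d)$.

At that step, $\|X-L\|_F$ and $\|(I-P)L\|_F$ are $O(d)$, as is $\|L-L'\|_F$ by (A.10). Since $L'=L'Q$, we have $L(I-Q)=(L-L')(I-Q)$ and
$$L-L'=(L-L')Q+PL(I-Q)+(I-P)L(I-Q).$$
Lemma 3.3 now gives $|L-L'|=O(d)$. Using (A.10) again,
$$\|A-L'\|_F^2-\|A-L\|_F^2=\|X-L'\|_F^2-\|X-L\|_F^2+2\langle R,L-L'\rangle\le O(\gamma)\,d^2\le\tfrac\epsilon2d^2 .$$
This is the claimed bound, and the success event does not depend on $L$.

Each step uses $O(\log(T'/\delta))$ batches of rate $O(\alpha\gamma^{-3}\log^4N)$. The total rate is therefore $O(\alpha\epsilon^{-5}\log^6(N/\delta))$, as required for Step 4. ∎

### A.9. Proof of Propositions 5.1 and 5.2

For Proposition 5.1, take an $r$-to-one map $\phi:[n]\to[q]$ and independent uniform signs $s_i$. Let
$$L_{iit}=s_i\cos\big(2\pi\phi(i)t/n_3\big),$$
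with all other entries zero. At each nonzero frequency, the Fourier slice is diagonal with $r$ nonzero entries. At frequency zero it vanishes, and we choose the normalized indicators of the sets $\phi^{-1}(1),\dots,\phi^{-1}(q)$ in transposed arrangement: split $[n]$ into $r$ sets of size $q$ and use their normalized indicators as singular vectors. Every score (2.2) is then $(2+1/q)/n_3=r/n$.

Each horizontal or lateral slice involves one sign. Conditionally on the observations, at least $n-2c$ signs remain uniform. Each of them contributes at least $\|L\|_F^2/n$ to the expected squared error.

For Proposition 5.2, split $[n]$ into $\varrho$ equal sets. Choose one set $\mathcal I$, one frame and one sign, uniformly and independently. Let $L$ equal that sign on $\mathcal I\times\mathcal I$ in that frame, and zero elsewhere. Its tubal rank is one and its scores are at most $\varrho/n$.

Each row or column fiber meets only one of the $\varrho n_3$ possible supports. With probability at least $1/2$, the algorithm therefore sees only zeros. On that event the sign remains uniform, so the conditional expected squared error is at least $\|L\|_F^2$. ∎

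## References

1. A. Akdodshoev, V. Leplat and S. Ahmadi-Asl, *Adaptive randomized pivoting for tensor cross approximation in the t-product framework*, arXiv:2606.26688, 2026.
2. H. Cai, K. Hamm, L. Huang and D. Needell, *Mode-wise tensor decompositions: multi-dimensional generalizations of CUR decompositions*, arXiv:2103.11037, 2021.
3. E. J. Candès and Y. Plan, *Matrix completion with noise*, Proc. IEEE 98 (2010).
4. E. J. Candès, J. Romberg and T. Tao, *Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information*, IEEE Trans. Inform. Theory 52 (2006).
5. M. L. Overton and R. S. Womersley, *On the sum of the largest eigenvalues of a symmetric matrix*, SIAM J. Matrix Anal. Appl. 13 (1992).
6. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, arXiv:1408.5099, 2014.
7. P. Drineas, M. W. Mahoney and S. Muthukrishnan, *Relative-error CUR matrix decompositions*, SIAM J. Matrix Anal. Appl. 30 (2008).
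8. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, *The reusable holdout: preserving validity in adaptive data analysis*, Science 349 (2015).
9. R. Foygel, N. Srebro and R. Salakhutdinov, *Matrix reconstruction with the local max norm*, NIPS, 2012.
10. D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory 57 (2011).
11. D. Hsu and S. Sabato, *Loss minimization and parameter estimation with heavy tails*, J. Mach. Learn. Res. 17 (2016).
12. C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos and M. Akçakaya, *Tensor completion from regular sub-Nyquist samples*, arXiv:1903.00435, 2019.
13. J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, *Matrix completion in almost-verification time*, arXiv:2308.03661, 2023.
14. M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl. 435 (2011).
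15. T. G. Kolda and B. W. Bader, *Tensor decompositions and applications*, SIAM Rev. 51 (2009).
16. V. Koltchinskii, K. Lounici and A. B. Tsybakov, *Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion*, Ann. Statist. 39 (2011).
17. C. Lu, J. Feng, Z. Lin and S. Yan, *Exact low tubal rank tensor recovery from Gaussian measurements*, arXiv:1806.02511, 2018.
18. L. Mackey, A. Talwalkar and M. I. Jordan, *Divide-and-conquer matrix factorization*, NIPS, 2011.
19. M. Sørensen and L. De Lathauwer, *Fiber sampling approach to canonical polyadic decomposition and application to tensor completion*, SIAM J. Matrix Anal. Appl. 40 (2019).
20. B. Su, J. You, H. Cai and L. Huang, *Guaranteed sampling flexibility for low-tubal-rank tensor completion*, arXiv:2406.11092, 2024.
21. D. A. Tarzanagh and G. Michailidis, *Fast randomized algorithms for t-product based tensor operations and decompositions with applications to imaging data*, SIAM J. Imaging Sci. 11 (2018); arXiv:1704.04362.
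22. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
23. Z. Zhang and S. Aeron, *Exact tensor completion using t-SVD*, IEEE Trans. Signal Process. 65 (2017).
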